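\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\conv{{\rm conv}}
\def\vol{{\rm vol}}
\def\Aut{{\rm Aut}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}

\begin{document}

\title{\bf Counting the Vertices of Primitive Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the asymptotic number $m(d,p)$ of vertices of the zonotope generated by the primitive vectors of $\{-p,\dots,p\}^d$, the quantity that governs convex multicriteria matroid optimization. As $d+p\to\infty$ with $d\geq2$, we have $m(d,p)\sim r_d\,(p+\frac12)^{d(d-1)}/(\zeta(2)\cdots\zeta(d))$ for an explicit rational number $r_d$. The main step shows that, with probability tending to one as $d$ grows, the span of $d-1$ random generators contains no other generator. We also obtain, as the dimension grows, the asymptotic number of chambers of the resonance arrangement and of threshold functions on a cubical grid of any side.
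\end{abstract}

\section{Introduction}
We count the vertices of the primitive zonotope $H_\infty(d,p)$, whose generators are the primitive vectors of $\{-p,\dots,p\}^d$. We show that their number $m(d,p)$ satisfies
$$m(d,p)\sim\frac{r_d}{\zeta(2)\cdots\zeta(d)}\Big(p+\frac12\Big)^{d(d-1)}$$
whenever $d\geq2$ and at least one of $d$ and $p$ tends to infinity. Here $\zeta$ is the Riemann zeta function and $r_d$ is a rational number given by a finite sum; its first values are $4$, $23/2$, and $301603/3888$. Section~\ref{prim} recalls the primitive zonotopes and bounds their face numbers. Section~\ref{large} proves that, as $d$ grows and uniformly in $p$, $H_\infty(d,p)$ has asymptotically as many faces of each dimension as if its generators were in general position. Section~\ref{fixed} treats a fixed dimension, and Section~\ref{matroid} combines the two regimes.

Deza, Manoussakis, and Onn~\cite{DMO} introduced the primitive zonotopes. Building on Melamed and Onn~\cite{MO}, they proved that $m(d,p)$ is the largest number of vertices of the image of a matroid polytope under $d$ criteria with integer utilities between $0$ and $p$. They computed $m(2,p)$ and left the general case open. Deza, Pournin, and Rakotonarivo~\cite{DPR} then showed that $\log m(d,1)$ has order $d^2$. We are not aware of an earlier asymptotic formula for $m(d,p)$ for any fixed $p$, or for any fixed $d\geq3$.

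Two older counting problems are of the same kind: the chambers of the resonance arrangement, whose normals are the nonzero $0/1$ vectors, and the threshold functions of $d$ Boolean variables. Both numbers are $2^{(1+o(1))d^2}$, by Gutekunst, M\'esz\'aros, and Petersen~\cite{GMP} and by Zuev~\cite{Zu}, and Kahn, Koml\'os, and Szemer\'edi~\cite{KKS} found the second one up to a factor $2^{O(d)}$. We prove that, as $d\to\infty$, the first number is asymptotic to $2\cdot2^{d(d-1)}/(d-1)!$, and that the number of threshold functions on $\{0,\dots,s-1\}^d$ is asymptotic to $2s^{d^2}/d!$, uniformly in $s\geq2$. The Boolean case $s=2$ was announced in a preprint of Irmatov~\cite{Ir}, by a different method that we do not use.

\section{Primitive zonotopes}\label{prim}
\subsection{Definition}
An integer vector is {\em primitive} if the greatest common divisor of its entries is $1$. Let $d\geq2$ and $p\geq1$ be integers, and let $q$ be a positive integer or $\infty$. Choose one vector from each pair $\pm v$ of primitive vectors of $\ZZ^d$ with $\|v\|_q\leq p$. The chosen vectors are the {\em generators} of $H_q(d,p)$, which is the Minkowski sum of the segments $[0,v]$. Up to translation, it does not depend on the choice. The generators of the positive primitive zonotope $H^+_\infty(d,p)$ are the primitive vectors of $\{0,\dots,p\}^d$. We write $f_j$ for the number of $j$-dimensional faces, and $uv$ for the scalar product.

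The vertices of a zonotope correspond to the chambers of the arrangement of hyperplanes orthogonal to its generators. For instance:
\begin{itemize}
\item[$(i)$] $f_0(H^+_\infty(d,1))$ is the number of chambers of the resonance arrangement in $\RR^d$.
\item[$(ii)$] A {\em threshold function} on $\{0,\dots,s-1\}^d$ is the sign of an affine function with no zero on this grid. Their number $t(d,s)$ is the number of vertices of the zonotope in $\RR^{d+1}$ generated by the vectors $(1,x)$, where $x$ ranges over the grid.
\end{itemize}

\subsection{Face numbers}
Let $Z$ be the zonotope generated by a finite family $G$ of nonzero vectors spanning $\RR^d$. A {\em flat} is a subspace spanned by a subfamily of $G$. Set
$$w_i=\sum_{S\subseteq G,\ {\rm rank}(S)=i}(-1)^{|S|-i}.$$
The following facts are classical and hold in every dimension $d\geq1$, see Zaslavsky~\cite{Za}, Stanley~\cite{St}, and Ziegler~\cite{Zi}.

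\begin{property}\label{classic}$\:$
\begin{itemize}
\item[$(i)$] $f_0(Z)=w_0+\dots+w_d$.
\item[$(ii)$] $w_i$ is at least the number of $i$-dimensional flats, and at most $\binom{|G|}{i}$.
\item[$(iii)$] Each $j$-dimensional face of $Z$ is parallel to a unique $j$-dimensional flat $F$. The faces associated with $F$ correspond to the vertices of the projection of $Z$ to $\RR^d/F$.
\end{itemize}
\end{property}

\noindent
Since $\sum_i(-1)^iw_i=\sum_S(-1)^{|S|}=0$, item $(i)$ can be written as
\begin{equation}\label{half}
f_0(Z)=2(w_{d-1}+w_{d-3}+\cdots).
\end{equation}
Call a flat of dimension $d-1$ an {\em ordinary hyperplane} if it contains exactly $d-1$ generators. The idea of bounding the number of chambers from below by counting flats is due to Zuev~\cite{Zu}.

\begin{proposition}\label{sandwich}
Suppose that $Z$ has at most $g$ generators, where $g>d$, and at least $h$ ordinary hyperplanes. Then, for $0\leq j\leq d-1$,
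$$2\binom{d-1}{j}h\ \leq\ f_j(Z)\ \leq\ 2\binom{d-1}{j}\frac{g^{d-1}}{(d-1)!}\Big(1-\frac{d^2}{g^2}\Big)^{-1}.$$
\end{proposition}
\begin{proof}
Apply (\ref{half}) and Property~\ref{classic}~$(ii)$ to the projection of $Z$ along a $j$-dimensional flat $F$. Its number of vertices is at least twice the number of ordinary hyperplanes containing $F$. Each ordinary hyperplane contains $\binom{d-1}{j}$ such flats, which gives the lower bound. With $n=d-1-j$, the projection has at most
$$2\sum_{0\leq i\leq n/2}\frac{g^{n-2i}}{(n-2i)!}\ \leq\ 2\,\frac{g^n}{n!}\sum_{i\geq0}\Big(\frac dg\Big)^{2i}$$
vertices. There are at most $g^j/j!$ choices for $F$, which gives the upper bound.
\end{proof}

\section{Large dimension}\label{large}
Odlyzko~\cite{Od} showed in 1988 that, with probability tending to one, the span of at most $d-10d/\log d$ random vectors of $\{-1,1\}^d$ contains no further vector of that set, up to sign. In 1995, Kahn, Koml\'os, and Szemer\'edi~\cite{KKS} reached $d-C$ vectors for a constant $C$. Proposition~\ref{sandwich} calls for $d-1$ vectors, and this case is delicate. The expected number of points of $\{-1,1\}^d$ in their span is bounded by $2^d$ times the probability that a random $\pm1$ matrix of order $d$ is singular. Tikhomirov's estimate $(1/2+o(1))^d$ for this probability~\cite{Ti}, extended to other distributions by Jain, Sah, and Sawhney~\cite{JSS}, only bounds the expectation by $2^{o(d)}$.

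In this section, we reach $d-1$ vectors by an arithmetic argument. We first show that the lattice points of the span have small denominators when expressed in terms of the random vectors. This leaves few enough candidates for a union bound. The control of denominators is inspired by Nguyen and Wood's work on cokernels of random integer matrices~\cite{NW} and by Ekedahl's sieve~\cite{Ek}. The replacement of random rows by sparser ones comes from~\cite{KKS}, and was used modulo primes by Maples~\cite{Ma} and in~\cite{NW}. As we need estimates that are uniform in $p$, we prove the required versions of these tools.

\medskip
Let $s\geq2$, and let $B=I_1\times\dots\times I_d$, where each $I_i$ is a set of $s$ consecutive integers containing $0$. Let $A$ be the $d\times(d-1)$ matrix whose columns are independent uniform points of $B$. Its entries are independent and less than $s$ in absolute value. We fix the constants
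$$R=1000,\qquad M=14R^2,\qquad \mu=1/(400R^2),$$
and the parameters
$$Q=\exp(\sqrt{\mu d}/30),\qquad L=Q^{13},\qquad \kappa=\lceil\mu^{-1}\ln(2L^2/\mu)\rceil .$$
All implied constants in this section are absolute. In the lemmas and proofs below, except for Lemma~\ref{sieve}, we assume that $d$ exceeds an absolute constant. Note that $\kappa=O(\sqrt d)$ and $\kappa\ln L=\frac{338}{900}d+O(\sqrt d)$. We can thus assume that $L^\kappa\leq2^d$ and $Q\geq10d$.

We repeatedly use two elementary facts; the first is Odlyzko's observation~\cite{Od}.
\begin{property}\label{elem}$\:$
\begin{itemize}
\item[$(i)$] Suppose that a random vector over a field has independent coordinates, none of which takes a value with probability more than $\alpha$. Then it lies in a given subspace of codimension $i$ with probability at most $\alpha^i$.
\item[$(ii)$] If $n-i$ vectors of $\ZZ^n$ are linearly independent modulo each prime factor of $b$, then exactly $b^i$ vectors of $(\ZZ/b\ZZ)^n$ are orthogonal to all of them.
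\end{itemize}
\end{property}
\noindent
Indeed, on the subspace in $(i)$, some $i$ coordinates are functions of the others, and the vectors in $(ii)$ define a surjection onto $(\ZZ/b\ZZ)^{n-i}$. For the rows and columns of $A$ modulo a prime $\ell$, we can take $\alpha=\alpha_\ell=\lceil s/\ell\rceil/s$. We always have $\alpha_\ell\leq2/3$. Moreover, $\alpha_\ell\leq2/\ell$ if $\ell\leq s$, and $\alpha_\ell=1/s$ if $\ell>s$.

\subsection{Random sums}
Let $X$ be uniform in $\{0,\dots,s-1\}^n$. Let $Y\in\{-1,0,1\}^n$ have independent coordinates, equal to each of $1$ and $-1$ with probability $\mu/2$. For $z\in\ZZ^n$ and an integer $b\geq2$, set
$$\rho_b(z)=\max_t\Pr[Xz\equiv t\bmod b],\qquad \lambda_b(z)=\Pr[Yz\equiv0\bmod b],$$
and set $\lambda_0(z)=\Pr[Yz=0]$. Each row of $A$ is distributed as a translate of $X$, and so is orthogonal to $z$ modulo $b$ with probability at most $\rho_b(z)$. We say that $z$ is {\em dense modulo $b$} if, for each prime factor $\ell$ of $b$, at least $M$ entries of $z$ are not divisible by $\ell$. The next lemma follows the method of Hal\'asz~\cite{Ha}. The factor $s$ in item $(ii)$ is what makes our results uniform in $p$.

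\begin{lemma}\label{halasz}$\:$
\begin{itemize}
\item[$(i)$] If $z$ is dense modulo $b$, then $\rho_b(z)\leq\max\{2/b,\lambda_b(z)/20\}$.
\item[$(ii)$] If $z$ has at least $M$ nonzero entries, then $\sum_t\Pr[Xz=t]^2\leq\lambda_0(z)/(40s)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\gamma\in(\RR/\ZZ)^n$, let $|\gamma|$ be its Euclidean distance to $0$. In case $(i)$, let $\Gamma$ be the subgroup generated by $z/b$, which has order $b$, and let $\lambda=\lambda_b(z)$. In case $(ii)$, let $\Gamma=\{\theta z:\theta\in\RR/\ZZ\}$ and $\lambda=\lambda_0(z)$. Let $\nu$ be the uniform probability measure on $\Gamma$, and let $D(r)=\{\gamma\in\Gamma:|\gamma|\leq r\}$. We first show that, for all $r>0$,
\begin{equation}\label{growth}
\nu(D(r))\leq\nu(\{0\})+\frac{9r}{R}\,e^{r^2/10}\lambda .
\end{equation}
By Fourier inversion,
$$\lambda=\int\prod_j(1-2\mu\sin^2\pi\gamma_j)\,d\nu\ \geq\ \int e^{-40\mu|\gamma|^2}d\nu .$$
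Hence $\nu(D(r))\leq e^{r^2/(10R^2)}\lambda$. This gives (\ref{growth}) for $r\geq R$, and also $\nu(D(3R))\leq3\lambda$.

Let $r<R$. We can assume that $D(r)\neq\{0\}$. Then there is a sequence in $\Gamma$ that starts at $0$, has steps of length at most $r$, and leaves $D(R)$. In case $(ii)$, this is because $\Gamma$ is connected and the mean of $|\gamma|^2$ is at least $M/12>R^2$. In case $(i)$, take the multiples of a nonzero element of $D(r)$. They include the subgroup generated by $z/\ell$ for some prime factor $\ell$ of $b$. On this subgroup, each coordinate that is not identically zero contributes $1/8$ to the mean of $|\gamma|^2$ if $\ell=2$, and $(\ell^2-1)/(12\ell^2)$ otherwise. The mean is therefore at least $2M/27>R^2$.

For each integer $i\geq0$ with $3ir\leq R$, the first term of the sequence with norm at least $3ir$ has norm less than $3ir+r$. The translates of $D(r)$ centered at these terms are disjoint and contained in $D(3R)$. There are at least $R/(3r)$ of them, so $\nu(D(r))\leq9r\lambda/R$. This proves (\ref{growth}).

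Suppose now that $0\leq\Phi(\gamma)\leq\min\{e^{-|\gamma|^2},(\sigma|\gamma|)^{-2}\}$ for some $\sigma>0$. For $0<\tau<1$, the set where $\Phi\geq\tau$ is contained in $D(r)$ for an $r$ satisfying both $r\leq\sigma^{-1}\tau^{-1/2}$ and $e^{r^2}\leq1/\tau$. Integrating (\ref{growth}) over $\tau$ gives
\begin{equation}\label{cake}
\int\Phi\,d\nu\ \leq\ \nu(\{0\})+\frac{9\lambda}{\sigma R}\int_0^1\tau^{-3/5}d\tau\ \leq\ \nu(\{0\})+\frac{\lambda}{40\sigma}.
\end{equation}

The Fourier transform of a coordinate of $X$ has modulus $\psi(\theta)=|\sin\pi s\theta|/(s|\sin\pi\theta|)$. For $|\theta|\leq1/2$, we have
$$\psi(\theta)^2\leq(1+s^2\theta^2)^{-1}\leq e^{-2\theta^2}.$$
The second inequality holds as $s\geq2$. The first follows from $\psi(\theta)\leq1/(2s|\theta|)$ if $s|\theta|\geq1$. If $s|\theta|<1$, it follows from Euler's product for the sine, which gives $\psi(\theta)\leq(1-s^2\theta^2)/(1-\theta^2)\leq1-\frac34s^2\theta^2$.

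Let $\Psi(\gamma)=\prod_j\psi(\gamma_j)$, so that $\Psi\leq e^{-|\gamma|^2}$ and $\Psi^2\leq(s|\gamma|)^{-2}$. In case $(i)$, we have $\rho_b(z)\leq\int\Psi\,d\nu$, and (\ref{cake}) with $\sigma=1$ bounds this by $1/b+\lambda/40$. In case $(ii)$, the sum equals $\int\Psi^2d\nu$ by Parseval's identity, and we apply (\ref{cake}) with $\sigma=s$.
\end{proof}

\noindent
A vector $z$ with large $\lambda_b(z)$ is almost determined by the sparse relations that it satisfies, so there are few such vectors. For counting results in this spirit, see Ferber, Jain, Luh, and Samotij~\cite{FJLS}.

\begin{lemma}\label{count}
Let $\kappa\leq n\leq d$.
\begin{itemize}
\item[$(i)$] Suppose that $b\geq2$ has at most $L$ prime factors and that $\lambda_b(z)\geq1/L$. Then, with probability at least $\frac12\lambda_b(z)^{n-\kappa}$, $n-\kappa$ independent copies of $Y$ are orthogonal to $z$ modulo $b$ and are linearly independent modulo each prime factor of $b$.
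\item[$(ii)$] If $2\leq b\leq L$, the sum of $\lambda_b(z)^n$ over $z\in(\ZZ/b\ZZ)^n$ is at most $2^{d+1}$.
\item[$(iii)$] The sum of $\lambda_0(z)^n$ over $z\in\ZZ^n$ with $\|z\|_\infty\leq Q^{12}$ is at most $2^{d+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on all the copies being orthogonal to $z$ modulo $b$. They remain independent, and the probability of each value is multiplied by at most $L$. Modulo a given prime, the $i$-th copy thus lies in the span of the previous ones with probability at most $L(1-\mu)^{n-i+1}$. The sum over $i\leq n-\kappa$ and over the primes is at most $L^2(1-\mu)^\kappa/\mu\leq1/2$. This proves $(i)$.

For $(ii)$, note that $\lambda_b(z)\geq1/b$ for every $z$, since the Fourier transform of $Y$ is nonnegative. Sum $(i)$ over $z$ and use Property~\ref{elem}~$(ii)$ to get $\frac12\sum_z\lambda_b(z)^{n-\kappa}\leq b^\kappa\leq2^d$. Item $(iii)$ follows from $(ii)$ with $b=\lfloor L\rfloor$, because the vectors considered are distinct modulo $b$ and $\lambda_0(z)\leq\lambda_b(z)$.
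\end{proof}

\subsection{Small denominators}
We use the following theorem of Livshyts, Tikhomirov, and Vershynin~\cite{LTV}. Consider a random matrix of order $n$ with independent entries, whose squares have expectations summing to at most $Kn^2$. Suppose that each entry lies in any given interval of length $2$ with probability at most $\beta<1$. Then, for all $\varepsilon\geq0$, its smallest singular value is at most $\varepsilon/\sqrt n$ with probability at most $C\varepsilon+2e^{-cn}$, where $C,c>0$ depend only on $K$ and $\beta$.

\begin{lemma}\label{good}
With probability $1-O(1/Q)$, the following hold.
\begin{itemize}
\item[$(i)$] $A$ has rank $d-1$, and $\|y\|_2\leq Q^2$ whenever $Ay\in B$.
\item[$(ii)$] Any $M$ columns of $A$ are linearly independent modulo every prime.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A'$ consist of the first $d-1$ rows of $A$. Apply the theorem to $10A'/s$ with $K=100$, $\beta=7/10$, and $\varepsilon=1/Q$. With probability $1-O(1/Q)$, we get $\|A'y\|_2\geq s\|y\|_2/(10Q\sqrt d)$ for all $y$. If $Ay\in B$, then $\|A'y\|_2\leq s\sqrt d$, and so $\|y\|_2\leq10dQ\leq Q^2$.

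By Property~\ref{elem}~$(i)$, item $(ii)$ fails for some prime $\ell\leq M!s^M$ with probability at most
$$d^M\Big(\sum_{\ell\leq s}\min\{2/3,2/\ell\}^{d-M}+M!s^Ms^{M-d}\Big)=O\big(d^M(2/3)^d\big).$$
If $M$ columns are independent modulo $2$, they have a nonzero minor of order $M$ and of absolute value at most $M!s^M$. They are then independent modulo every prime exceeding $M!s^M$.
\end{proof}

\noindent
Let $\ell$ be a prime and let $z\in\FF_\ell^k$ have last entry $1$. We say that an integer matrix with $k$ columns {\em isolates} $(\ell,z)$ if it has rank $k$ over $\QQ$ and its kernel modulo $\ell$ is the line spanned by $z$. Let $A_k$ consist of the first $k$ columns of $A$. If $A$ has rank $d-1$ over $\QQ$ but not modulo $\ell$, then $A_k$ isolates a pair $(\ell,z)$ for the least $k$ such that its columns are dependent modulo $\ell$.

\begin{lemma}\label{sieve}
Let $d\geq2$, $T\geq\max\{d,4\}$, and $\varepsilon>0$. Call a prime {\em large} if it exceeds $\max\{T,s\}$.
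\begin{itemize}
\item[$(i)$] The probability that $A$ has rank less than $d-1$ modulo some prime $\ell$ with $T<\ell\leq s$ is $O(1/T)$.
\item[$(ii)$] A matrix with fewer than $d$ columns and entries at most $s$ in absolute value isolates at most $2d$ pairs $(\ell,z)$ with $\ell$ large.
\item[$(iii)$] The probability that some $A_k$ isolates a pair $(\ell,z)$ with $\ell$ large and $\rho_\ell(z)\leq\varepsilon$ is at most $2d^3\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Exposing the columns one at a time, a given prime in $(i)$ contributes at most $\sum_{i\geq2}(2/\ell)^i\leq8/\ell^2$. In $(ii)$, each prime $\ell$ determines $z$ and divides a fixed nonzero maximal minor. This minor is at most $(ds)^d\leq\max\{T,s\}^{2d}$ in absolute value, so it has at most $2d$ large prime factors.

For $(iii)$, suppose that $A_k$ isolates $(\ell,z)$. Choose $k-1$ rows that are independent modulo $\ell$, and one more row to reach rank $k$ over $\QQ$. Since $k<d$, some row $i$ has not been chosen, and $A_k$ still isolates $(\ell,z)$ after row $i$ is deleted. Now fix $k$ and $i$, and expose the other rows. They isolate at most $2d$ pairs with $\ell$ large. For each of these with $\rho_\ell(z)\leq\varepsilon$, row $i$ is orthogonal to $z$ with probability at most $\varepsilon$.
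\end{proof}

\begin{lemma}\label{primes}
With probability $1-O(d^3/Q)$, the matrix $A$ has rank $d-1$ modulo every prime $\ell>Q$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{good}, and Lemma~\ref{sieve} with $T=Q$ and $\varepsilon=2/Q$. It remains to bound the probability that some $A_k$ isolates a pair $(\ell,z)$ such that $\ell$ is large, $z$ is dense modulo $\ell$, and $\rho_\ell(z)>2/Q$. By Lemma~\ref{halasz}~$(i)$, such a pair satisfies $\rho_\ell(z)\leq\lambda_\ell(z)/20$, and in particular $\lambda_\ell(z)\geq1/L$.

Fix $k$, and let $E_{\ell,z}$ be the event that $A_k$ isolates a given pair of this kind. Pad $z$ with zeros to length $d-1$. Let $u=d-1-\kappa$, and draw $u$ independent copies of $Y$ in $\ZZ^{d-1}$, independently of $A$. Let $E'_{\ell,z}$ be the event that, modulo $\ell$, they are orthogonal to $z$ and linearly independent. By Lemma~\ref{count}~$(i)$, it has probability at least $\frac12\lambda_\ell(z)^u$. For a set $J$ of $\kappa$ row indices, let $C_J$ be the matrix formed by the copies of $Y$, restricted to their first $k$ coordinates, and by the rows of $A_k$ indexed by $J$.

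If both events occur, then some $C_J$ isolates $(\ell,z)$. Indeed, the restricted copies of $Y$ have rank at least $k-\kappa$ modulo $\ell$. Adding at most $\kappa-1$ rows of $A_k$ raises this rank to $k-1$, and adding at most one more raises the rank over $\QQ$ to $k$. Moreover, the $d-\kappa\geq u$ rows outside $J$ are orthogonal to $z$ modulo $\ell$, and they are independent of $C_J$. Hence
$$\Pr[E_{\ell,z}]\cdot\tfrac12\lambda_\ell(z)^u\ \leq\ \sum_J\Pr[C_J\mbox{ isolates }(\ell,z)]\,\big(\lambda_\ell(z)/20\big)^u .$$
Cancel $\lambda_\ell(z)^u$ and sum over all pairs. By Lemma~\ref{sieve}~$(ii)$, the sum of the $\Pr[E_{\ell,z}]$ is at most $2\cdot2^d\cdot2d\cdot20^{-u}$. Summed over $k$, this is exponentially small in $d$.
\end{proof}

\begin{proposition}\label{denom}
With probability $1-O(d^3/Q)$, the matrix $A$ has rank $d-1$ and every $y$ with $Ay\in B$ has the form $z/b$, where $z\in\ZZ^{d-1}$, $\|z\|_\infty\leq Q^{12}$, and $b$ is a positive integer at most $Q^{10}$.
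\end{proposition}
\begin{proof}
Assume the conclusions of Lemmas~\ref{good} and~\ref{primes}. If $Ay\in B$, then $y$ is rational and $\|y\|_2\leq Q^2$. It suffices to bound its least common denominator $b_0$ by $Q^{10}$. The vector $z=b_0y$ is nonzero modulo each prime factor of $b_0$, and $Az\equiv0\bmod b_0$. So these primes are at most $Q$, and $z$ is dense modulo each of them. If $b_0>Q^{10}$, then $b_0$ has a divisor $b$ with $Q^{10}<b\leq Q^{11}$.

We therefore bound the probability that $Az\equiv0\bmod b$ for some $b$ in this range with no prime factor exceeding $Q$, and some $z\in(\ZZ/b\ZZ)^{d-1}$ that is dense modulo $b$. By Lemma~\ref{halasz}~$(i)$, there are two cases.

The pairs $(b,z)$ with $\rho_b(z)\leq\lambda_b(z)/20$ contribute at most $Q^{11}\,20^{-d}\,2^{d+1}$, by Lemma~\ref{count}~$(ii)$.

For the pairs with $\rho_b(z)\leq2/b$, let $j=\lceil5\ln Q\rceil$ and expose the first $d-1-j$ rows of $A$. They are independent modulo every prime up to $Q$, except with probability at most $2Q(2/3)^j\leq2/Q$. When they are, exactly $b^j$ vectors $z$ are orthogonal to them modulo $b$. The remaining $j+1$ rows leave, in expectation, at most $b^j(2/b)^{j+1}=2^{j+1}/b$ solutions of the kind considered. Multiplying such a solution by the units modulo $b$ produces $\phi(b)\geq\sqrt b$ distinct ones, where $\phi$ is Euler's totient function. The probability that a solution exists for some $b$ is thus at most
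$$\sum_{b>Q^{10}}2^{j+1}b^{-3/2}=O(2^jQ^{-5})=O(1/Q).\qedhere$$
\end{proof}

\subsection{$H_\infty(d,p)$ as a nearly generic zonotope}

\begin{theorem}\label{span}
There are absolute constants $c,C>0$ with the following property. Let $d,s\geq2$, and let $B\subset\ZZ^d$ be a product of $d$ sets of $s$ consecutive integers, each containing $0$. With probability at least $1-Ce^{-c\sqrt d}$, $d-1$ independent uniform points of $B$ are primitive and linearly independent, and every point of $B$ in their span is a multiple of one of them.
\end{theorem}
\begin{proof}
The columns of $A$ are primitive when Lemma~\ref{good}~$(ii)$ holds. By Proposition~\ref{denom}, it suffices to bound the sum of $\Pr[Ay\in B]$ over the vectors $y=z/b$ with $b\leq Q^{10}$ and $\|z\|_\infty\leq Q^{12}$ that have at least two nonzero entries.

Consider first those with fewer than $2M$ nonzero entries. There are $e^{O(\sqrt d)}$ of them. We claim that $(Ay)_i\in I_i$ with probability at most $7/9$. If some $y_j$ is not in $\{-1,0,1\}$, condition on the entries of row $i$ other than $A_{ij}$. At most $\lceil s/2\rceil\leq2s/3$ values of $A_{ij}$ then succeed, whether $y_j$ is an integer or not. Otherwise, two entries of $y$ equal $\pm1$, and we condition on the other entries of the row. The remaining sum takes $2s-1$ values, with weights $1,2,\dots,s,\dots,2,1$ out of $s^2$. At least $s-1$ of these values fail, and their total weight is at least $\lfloor s^2/4\rfloor\geq2s^2/9$. This proves the claim. These vectors contribute at most $e^{O(\sqrt d)}(7/9)^d$.

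If $z$ has at least $2M$ nonzero entries, split its coordinates into two sets of sizes $\lfloor(d-1)/2\rfloor$ and $\lceil(d-1)/2\rceil$, so that both restrictions $z'$ and $z''$ have at least $M$ nonzero entries. The Cauchy--Schwarz inequality and Lemma~\ref{halasz}~$(ii)$ give
$$\max_t\Pr[Xz=t]\leq\frac{\sqrt{\lambda_0(z')\lambda_0(z'')}}{40s}.$$
As each $I_i$ has $s$ elements,
$$\Pr[Ay\in B]\leq40^{-d}\lambda_0(z')^{d/2}\lambda_0(z'')^{d/2}.$$
Both $z'$ and $z''$ have length at most $d/2$. Sum over $b$, over the at most $2^d$ splittings, and over $z'$ and $z''$ by Lemma~\ref{count}~$(iii)$. The total is at most $Q^{10}\,2^d\,40^{-d}\,(2^{d+1})^2=4Q^{10}5^{-d}$.

The overall probability of failure is $O(d^3/Q)$. Bounded values of $d$ are absorbed by $C$.
\end{proof}

\begin{theorem}\label{faces}
There is an absolute constant $c>0$ such that, uniformly over $d\geq2$, $p\geq1$, and $0\leq j\leq d-1$,
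\begin{align*}
f_j(H_\infty(d,p))&=\big(1+O(e^{-c\sqrt d})\big)\binom{d-1}{j}\frac{(2p+1)^{d(d-1)}}{2^{d-2}(d-1)!},\\
f_j(H^+_\infty(d,p))&=\big(1+O(e^{-c\sqrt d})\big)\binom{d-1}{j}\frac{2\,(p+1)^{d(d-1)}}{(d-1)!}.
\end{align*}
\end{theorem}
\begin{proof}
Let $B=\{-p,\dots,p\}^d$. The zonotope $H_\infty(d,p)$ has at most $g=|B|/2$ generators. Each tuple satisfying the conclusion of Theorem~\ref{span} spans an ordinary hyperplane, and each such hyperplane arises from at most $2^{d-1}(d-1)!$ of these tuples. There are thus at least $(1-Ce^{-c\sqrt d})g^{d-1}/(d-1)!$ ordinary hyperplanes, and Proposition~\ref{sandwich} applies. For $H^+_\infty(d,p)$, take $B=\{0,\dots,p\}^d$ and $g=|B|$. Each hyperplane now arises from at most $(d-1)!$ tuples.
\end{proof}

\noindent
For both families, it follows that almost all facets are parallelotopes as $d\to\infty$, and that the average vertex degree $2f_1/f_0$ is $2(d-1)+o(1)$.

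\begin{corollary}\label{threshold}
The resonance arrangement in $\RR^d$ has $(1+O(e^{-c\sqrt d}))\,2^{d(d-1)+1}/(d-1)!$ chambers. Uniformly over $s\geq2$, the number of threshold functions on $\{0,\dots,s-1\}^d$ is
$$t(d,s)=\big(1+O(e^{-c\sqrt d})\big)\frac{2s^{d^2}}{d!}.$$
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{faces} for $f_0(H^+_\infty(d,1))$. For the second, draw independent uniform points $x_1,\dots,x_d$ of the grid. For each $i\in\{1,2,3\}$, condition on $x_i$ and apply Theorem~\ref{span} to the grid translated by $-x_i$. With probability at least $1-3Ce^{-c\sqrt d}$, the points are affinely independent, and the support $J$ of the barycentric coordinates of any grid point in their affine hull satisfies $|J\setminus\{i\}|\leq1$ for $i=1,2,3$. This forces $|J|=1$, so the vectors $(1,x_i)$ span an ordinary hyperplane. Apply Proposition~\ref{sandwich} in dimension $d+1$ with $g=s^d$.
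\end{proof}

\section{Fixed dimension}\label{fixed}
Deza, Manoussakis, and Onn~\cite{DMO} showed that $m(2,p)=8\sum_{j=1}^p\phi(j)$. For fixed $d$, the number of generators of $H_q(d,p)$ was estimated by Deza, Pournin, and Sukegawa~\cite{DPS}. B\'ar\'any, Bureaux, and Lund~\cite{BBL} found the order of magnitude of the face numbers of a random lattice zonotope. In this section, we give an exact expression for the number of vertices of $H_q(d,p)$, for every $q$, and deduce its leading term. Implied constants may now depend on $d$ and $q$.

\subsection{Terminal polytopes}
Call a lattice polytope $P$ with $P=-P$ {\em terminal} if all its nonzero lattice points are vertices, and let $2e(P)$ be the number of these points. The origin alone is terminal, with $e=0$. The cancellation used below is a standard one in the theory of convex geometries, see Edelman and Jamison~\cite{EJ}.

\begin{proposition}\label{exact}
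For the generators of $H_q(d,p)$, we have
$$w_i=\sum_P(-1)^{e(P)-i},$$
where $P$ ranges over the $i$-dimensional terminal polytopes contained in the ball of radius $p$ for the $q$-norm.
\end{proposition}
\begin{proof}
In the definition of $w_i$, group the sets $S$ according to $P=\conv(\{0\}\cup S\cup-S)$. The sets giving $P$ are those that contain every generator which is a vertex of $P$, and that consist of generators lying in $P$. Their signs cancel unless every generator in $P$ is a vertex. Since the ball is convex, this means that every primitive point of $P$ is a vertex, which holds exactly when $P$ is terminal. Conversely, the nonzero vertices of a terminal polytope are primitive, so each terminal polytope in the ball arises from exactly one set $S$, of size $e(P)$.
\end{proof}

\noindent
Let ${\cal T}_n$ be a set of representatives of the $n$-dimensional terminal polytopes in $\RR^n$ under $GL_n(\ZZ)$. This set is finite. Indeed, such a polytope has volume at most $2^n$ by Minkowski's theorem, so any $n$ vertices have determinant at most $n!$ in absolute value. Take as a basis $n$ vertices for which this absolute value $\Delta$ is largest. In that basis, the lattice lies between $\ZZ^n$ and $\Delta^{-1}\ZZ^n$, and the polytope lies in $[-1,1]^n$.

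\subsection{The leading coefficient}
For $P\in{\cal T}_{d-1}$, let $\Aut(P)$ be its stabilizer in $GL_{d-1}(\ZZ)$. Let $\Omega_q(P)$ be the convex body formed by the real $d\times(d-1)$ matrices $U$ with $\|Uv\|_q\leq1$ for all $v\in P$. Set
$$r_{d,q}=2\sum_{P\in{\cal T}_{d-1}}(-1)^{e(P)-d+1}\,\frac{\vol\,\Omega_q(P)}{|\Aut(P)|}.$$
A matrix is in $\Omega_\infty(P)$ exactly when each of its rows is in the polar polytope $P^\circ$. Thus, $r_d=r_{d,\infty}$ is the rational number
\begin{equation}\label{rd}
r_d=2\sum_{P\in{\cal T}_{d-1}}(-1)^{e(P)-d+1}\,\frac{\vol(P^\circ)^d}{|\Aut(P)|}.
\end{equation}

\begin{theorem}\label{fixedthm}
For fixed $d\geq2$ and $q$, we have $r_{d,q}>0$ and, as $p\to\infty$,
$$f_0(H_q(d,p))\sim\frac{r_{d,q}}{\zeta(2)\cdots\zeta(d)}\,p^{d(d-1)}.$$
\end{theorem}
\begin{proof}
Call an integer $d\times(d-1)$ matrix {\em primitive} if it has rank $d-1$ modulo every prime. Equivalently, its columns form a basis of the lattice points of a hyperplane. We first check that, for a fixed convex body $\Omega$ of such real matrices, the number of primitive matrices in $p\Omega$ is
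\begin{equation}\label{density}
\Big(\frac{\vol\,\Omega}{\zeta(2)\cdots\zeta(d)}+o(1)\Big)p^{d(d-1)}.
\end{equation}
Fix $T\geq\max\{d,4\}$. The matrices with rank $d-1$ modulo every prime up to $T$ form a periodic set of density $\prod_{\ell\leq T}\prod_{i=2}^d(1-\ell^{-i})$. Enclose $p\Omega$ in a cube centered at the origin with $s$ integers on a side, where $s$ has order $p$. Every nonzero $z$ satisfies $\rho_\ell(z)\leq1/s$ when $\ell>s$. By Lemma~\ref{sieve}, the matrices of the periodic set that are not primitive make up a fraction $O(1/T+1/s)$ of the cube. Letting $p$ and then $T$ tend to infinity gives (\ref{density}).

Each $(d-1)$-dimensional terminal polytope in $\RR^d$ equals $UP$ for a unique $P\in{\cal T}_{d-1}$ and exactly $|\Aut(P)|$ primitive matrices $U$. Conversely, every such $UP$ is terminal. It lies in the ball of radius $p$ exactly when $U\in p\,\Omega_q(P)$. So Proposition~\ref{exact} and (\ref{density}) give
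$$2w_{d-1}=\Big(\frac{r_{d,q}}{\zeta(2)\cdots\zeta(d)}+o(1)\Big)p^{d(d-1)}.$$
There are $O(p^d)$ generators, so the other terms of (\ref{half}) are negligible by Property~\ref{classic}~$(ii)$.

For positivity, consider the primitive matrices $U$ such that $U/p$ lies in a small fixed ball around the matrix with columns $e_1/2,\dots,e_{d-1}/2$. By (\ref{density}), their number has order $p^{d(d-1)}$. Their columns are generators up to sign, and their smallest singular value is at least $p/4$. The hyperplane spanned by such a matrix thus contains $O(1)$ lattice points of norm at most $p$, and arises from $O(1)$ of these matrices. By Property~\ref{classic}~$(ii)$, $w_{d-1}$ has order at least $p^{d(d-1)}$.
\end{proof}

\begin{example}
We evaluate (\ref{rd}) for $d\leq4$. Note that the pairs $\pm v$ of vertices of a terminal polytope lie in distinct nonzero classes modulo $2$, since otherwise a midpoint would be a further lattice point.

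The set ${\cal T}_1$ consists of $[-1,1]$, so $r_2=4$, in agreement with $m(2,p)\sim24p^2/\pi^2$.

Any two independent vertices of a terminal polygon form a lattice basis. Hence ${\cal T}_2$ consists of the square with vertices $\pm e_1,\pm e_2$ and the hexagon obtained by adding $\pm(e_1+e_2)$. Thus,
$$r_3=2\Big(\frac{4^3}{8}-\frac{3^3}{12}\Big)=\frac{23}{2}.$$
As an illustration of Proposition~\ref{exact}, the cube $[-1,1]^3$ contains $69$ terminal quadrilaterals and $22$ terminal hexagons, and $m(3,1)=2(1+69-22)=96$.

For ${\cal T}_3$, write three independent vertices as $e_1,e_2,e_3$, so that the lattice becomes some $\Lambda\supseteq\ZZ^3$. Every nonzero class of $\Lambda/\ZZ^3$ is at distance more than $1$ from $\ZZ^3$ in the $1$-norm. In a subgroup of odd prime order $\ell$, the average of this distance over the nonzero classes would be at most $3(\ell+1)/(4\ell)\leq1$. The only possible class of order $2$ is $(\frac12,\frac12,\frac12)$, and it cannot be halved. So the index of $\ZZ^3$ in $\Lambda$ is $1$ or $2$.

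If it is always $1$, the vertices form a unimodular system of rank $3$. Every such system is contained in the root system $A_3$, see~\cite{DG}, and so is given by a connected subgraph of $K_4$. Otherwise, choose a triple of index $2$. Any further vertex has coordinates in $[-1,1]$, by the bound on the index. It is not in $\ZZ^3$, whose nonzero classes modulo $2\Lambda$ are those of $e_1,e_2,e_3$. So the polytope is obtained from the octahedron by adding $k$ of the four pairs of points $(\pm\frac12,\pm\frac12,\pm\frac12)$, with $0\leq k\leq4$. The ten resulting polytopes are all terminal and are listed in Table~\ref{T3}. They give
$$r_4=2\Big(\frac{9425}{243}+\frac1{2592}\Big)=\frac{301603}{3888}.$$
\end{example}

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c|c}
$P$ & $e(P)$ & $\vol(P^\circ)$ & $|\Aut(P)|$\\
\hline
tree & 3 & 8 & 48\\
cycle of length 4 & 4 & $16/3$ & 48\\
triangle with a pendant edge & 4 & 6 & 24\\
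$K_4$ minus an edge & 5 & $14/3$ & 16\\
$K_4$ & 6 & 4 & 48\\
index 2 octahedron and $k$ pairs & $3+k$ & $4-k/6$ & $48/\binom4k$
\end{tabular}
\caption{Terminal polytopes of dimension 3, with volumes normalized by the dual lattice}\label{T3}
\end{center}
\end{table}

\section{Multicriteria matroid optimization}\label{matroid}
Let $S\subseteq\{0,1\}^n$ be the set of bases of a matroid, and let $W\in\{0,\dots,p\}^{d\times n}$ be a matrix of utilities. A convex function of $Wx$ attains its maximum over $x\in S$ at a vertex of $\conv(WS)$. Deza, Manoussakis, and Onn~\cite{DMO} proved that the largest number of vertices of $\conv(WS)$, over all $n$, $S$, and $W$, is $m(d,p)$. They also showed that $m(d,p)$ runs of the greedy algorithm find all these vertices. The two previous sections determine this number asymptotically, whatever the relative sizes of $d$ and $p$.

\begin{theorem}\label{main}
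Let $r_d$ be given by (\ref{rd}). As $d+p\to\infty$ with $d\geq2$ and $p\geq1$, the largest number of vertices of $\conv(WS)$ satisfies
$$m(d,p)\sim\frac{r_d}{\zeta(2)\cdots\zeta(d)}\Big(p+\frac12\Big)^{d(d-1)}.$$
Moreover, for an absolute constant $c>0$,
$$\frac{r_d}{\zeta(2)\cdots\zeta(d)}=\big(1+O(e^{-c\sqrt d})\big)\frac{2^{(d-1)^2+1}}{(d-1)!}.$$
\end{theorem}
\begin{proof}
By Theorem~\ref{faces}, uniformly in $p$,
$$\frac{m(d,p)}{(p+1/2)^{d(d-1)}}=\big(1+O(e^{-c\sqrt d})\big)\frac{2^{(d-1)^2+1}}{(d-1)!}.$$
Letting $p\to\infty$ and using Theorem~\ref{fixedthm} gives the second statement. Given $\varepsilon>0$, there is therefore a $d_0$ such that the ratio of the two sides of the first statement is within $\varepsilon$ of $1$ for all $d\geq d_0$ and all $p$. For each of the finitely many $d<d_0$, the same holds for large $p$ by Theorem~\ref{fixedthm}.
\end{proof}

\noindent
The small cases do not suggest Theorem~\ref{faces}. Table~\ref{data} compares the values of $m(d,1)$ recorded in~\cite{DMO} with the number $2\sum_{i<d}\binom{g-1}{i}$ of vertices of a zonotope with the same number $g=(3^d-1)/2$ of generators in general position. The ratio decreases throughout the table, and yet it tends to $1$.

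\begin{table}[htb]
\begin{center}
\begin{tabular}{c||c|c|c|c|c}
$d$ & 2 & 3 & 4 & 5 & 6\\
\hline
$m(d,1)$ & 8 & 96 & 5\,376 & 1\,981\,440 & 5\,722\,536\,960\\
\hline
ratio & 1 & 0.61 & 0.27 & 0.12 & 0.06
\end{tabular}
\caption{$m(d,1)$ relative to a zonotope in general position}\label{data}
\end{center}
\end{table}

\noindent
The constant $c$ provided by our proof is very small, and we do not expect the order of the error term to be optimal. The square root comes from the condition $L^\kappa\leq2^d$ used in Lemma~\ref{count}.

\begin{conjecture}
The terms $e^{-c\sqrt d}$ in Theorems~\ref{span} and~\ref{faces} can be replaced by $e^{-cd}$, uniformly in $s$ and $p$.
\end{conjecture}

\end{document}
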